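# When Can Two Hospitals Share an Optimal Classifier? Three Noise Sources Leave Only Relabeling and Linear Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain invariant models of medical images separate disease-related features from hospital-dependent ones and then apply one classifier in every hospital. Their identifiability theory removes the additive noise by deconvolution, but the classifier has to act on the noisy image. We ask when one score can attain the optimal AUC in two hospitals once this noise is present. Suppose the noise is a sum of three generic Gaussian sources. We prove that a shared sufficient score exists, for a non-null set of source strengths, in exactly two cases. Either the hospitals only remix the same two populations, or each image is a random multiple of one template on a Gaussian background. In the second case the score can be taken linear. Only finite exponential moments are required of the image distributions. Consequently, for every bounded continuous injective decoder and almost every choice of strengths, no classifier is AUC-optimal in both hospitals, although one is optimal without noise. The number three is sharp.

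| Gaussian noise | Pairs of hospitals that share a score |
|---|---|
| None | Every domain invariant model with an injective decoder |
| One or two sources | Includes nonlinear, non-Gaussian product models |
| **Three generic sources** | **Only relabeling, or one template on a Gaussian background** |

*Table I. The effect of the number of noise sources.*

## I. Introduction

A diagnostic model trained in some hospitals is expected to work in others. Wang *et al.* [1] approach this through the generative model

$$x=f(s,a,z)+\epsilon_x,\qquad (s,a)\sim p(\cdot\mid y),\quad z\sim p(\cdot\mid d).\tag{1}$$

Here $y$ is the benign/malignant label and $d$ is the hospital. The disease-related features $(s,a)$ and the irrelevant features $z$ are independent given $(y,d)$. Under rank conditions, they show that these features can be disentangled, for any noise whose characteristic function is almost everywhere nonzero. They then diagnose with one encoder and one classifier, and evaluate by the area under the ROC curve (AUC).

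Without noise, sharing the classifier costs nothing. One inverts $f$ and uses the likelihood ratio of $(s,a)$. With noise, deconvolution recovers the *distribution* of clean images, but not the clean image of a given patient. The best way to denoise that image can depend on the hospital. This leaves a question open: *for which models is one score still optimal in two hospitals?*

The answer depends on the noise. In digital mammography it is commonly divided into electronic, quantum and structured components, whose sizes vary with the dose and the device [4]. We therefore consider several independent Gaussian sources with variable strengths. Two sources can always be diagonalized together, so the disease and the hospital can act on coordinates with independent noise. Three generic sources cannot, and we show that almost no freedom then remains.

We make three contributions:

1. We determine all pairs of hospitals that share a score when the determinant of the noise covariance is an irreducible polynomial in the strengths.
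2. We show that three generic sources satisfy this condition. So do three generic stationary sources, on any pixel window without a centre of symmetry.
3. We deduce a strictly positive AUC gap for model (1) with any bounded continuous injective decoder.

## II. Related Work

**Invariance across Domains.** The relevant results fall into three groups. (i) Identifiability theorems [1], [2], [3] recover latent variables after deconvolution. They do not address optimal prediction from the noisy image. (ii) Scott [5] assumes that the posterior in one domain is an increasing function of the posterior in the other, and derives optimal adaptation. Menon *et al.* [6] show that the AUC-optimal ranking survives mutual contamination of the classes, which is our first family. (iii) Johansson *et al.* [7] and Tasche [8] show that equality of posteriors can be lost when information is discarded.

Tasche's theorem is the closest to ours. It says that a reduction of the data preserves equal posteriors for *all* absolutely continuous target domains exactly when it is sufficient. We fix *one* pair of domains, allow an arbitrary link between their posteriors, and find every pair for which such a link survives the noise.

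**Classification under Gaussian Noise.** It is classical that the Hotelling statistic is optimal for a known signal on a Gaussian background [9]. This gives our second family, and our theorem is a converse to [6] and [9] together. Hamzi and Owhadi [10] determine when fixed coordinate energies stay sufficient for Gaussian classes as the noise covariance varies. We assume neither Gaussian classes nor a form for the score. Bradley *et al.* [11] use the fact that coordinatewise noise preserves product structure. The same fact gives our counterexamples for two sources.

## III. Methodology

**Problem Setup & Notations.** Let $y,d\in\{0,1\}$. The clean image $u\in\mathbb R^N$, $N\ge2$, has law $\mu_{yd}$ in class $y$ and hospital $d$. We observe

$$x=u+\epsilon_x,\qquad \epsilon_x\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=t_1\Sigma_1+\dots+t_k\Sigma_k .$$

The noise is independent of $(u,y,d)$. The $\Sigma_i$ are positive semidefinite with positive definite sum, and $t\in(0,\infty)^k$. Write $p_{yd}$ for the density of $x$ and $L_d=p_{1d}/p_{0d}$.

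We make two standing assumptions:

- The label is informative: $\mu_{0d}\ne\mu_{1d}$ for both $d$.
- $\int e^{\theta\cdot u}\,d\mu_{yd}<\infty$ for all $\theta,y,d$.

The second holds for bounded images and for Lipschitz decoders of Gaussian latents. Model (1) is not assumed until Corollary 3.4.

Sec. III-A states the classification, Sec. III-B verifies its hypothesis on the noise, and Sec. III-C derives the AUC gap.

### A. Shared Scores

A *shared score* at $t$ is a continuous $\psi:\mathbb R^N\to\mathbb R$ such that $L_0$ and $L_1$ are both functions of $\psi$. The score may depend on $t$, and each hospital may recalibrate it in any way. We call the noise *irreducible* if

$$\Pi(t):=\det\Sigma_t$$

is irreducible over $\mathbb C$. Consider two families of hospitals.

**(R) Relabeling.** The four laws $\mu_{yd}$ lie on one affine line. Equivalently, all four are mixtures of the same two populations.

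**(H) Hotelling model.** There are a template $\delta\ne0$ and a covariance $C\succeq0$ such that, under $\mu_{yd}$,

$$u=S_{yd}\,\delta+G_d,\qquad G_d\sim\mathcal N(m_d,C),$$

where $S_{yd}$ is a real random variable independent of $G_d$.

**Theorem 3.1 (Informal).** *Let the noise be irreducible. In families (R) and (H), a shared score exists at every $t$. In (H) it can be taken to be $\delta^\top(C+\Sigma_t)^{-1}x$. For every other pair of hospitals, there is no shared score at almost every $t$.*

**Remark 1.** Sharing the posterior $p(y\mid x)$ itself is more restrictive still. It forces the hospitals to have identical class-conditional laws. Both statements are proved in Appendix A.

The proof writes the existence of a shared score as an analytic identity in $t$. It then continues this identity to precision matrices of rank one, where the computation becomes one-dimensional. Irreducibility supplies a connected family of such matrices whose directions span $\mathbb R^N$.

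### B. Irreducible Noise

**Proposition 3.2.**

1. *The three sources $I$, $\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ and $\mathbf 1\mathbf 1^\top$ are irreducible if the $\sigma_j>0$ are distinct. So is almost every triple of covariance matrices.*
2. *Let the pixels form a finite window $\Omega\subset\mathbb Z^2$ with no centre of symmetry. Then almost every triple of stationary covariances on $\Omega$ is irreducible.*

The proof is in Appendix B. The first example consists of white noise, pixel-dependent noise and a random global offset. The second part covers, for instance, a square patch with one corner pixel removed.

### C. The AUC Gap

Let $\mathrm{AUC}_d(\psi)$ be the AUC of a measurable score $\psi$ in hospital $d$, with ties counted as one half. Let $\mathrm{AUC}_d^*$ be its maximum. Define

$$\Delta_d(x,x')=p_{1d}(x)p_{0d}(x')-p_{0d}(x)p_{1d}(x'),$$

$$\Gamma(t)=\frac12\iint_{\Delta_0\Delta_1<0}\min(|\Delta_0|,|\Delta_1|)\,dx\,dx'.$$

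**Lemma 3.3.** *Every measurable $\psi$ satisfies $\sum_d(\mathrm{AUC}_d^*-\mathrm{AUC}_d(\psi))\ge\Gamma(t)$. If there is no shared score at $t$, then $\Gamma(t)>0$.*

*Proof.* By symmetrization,

$$\mathrm{AUC}_d(\psi)=\frac12+\frac14\iint\operatorname{sgn}(\psi(x)-\psi(x'))\,\Delta_d .$$

The maximum $\frac12+\frac14\iint|\Delta_d|$ is attained by $L_d$. Where $\Delta_0\Delta_1<0$, each $\sigma\in\{-1,0,1\}$ gives $\sum_d(|\Delta_d|-\sigma\Delta_d)\ge2\min_d|\Delta_d|$. This proves the bound.

If $\Gamma(t)=0$, the open set $\{\Delta_0\Delta_1<0\}$ is empty. Then $L_0$ and $L_1$ never move in opposite directions, so both are functions of $L_0+L_1$. ∎

**Corollary 3.4.** *In model (1), let the latent variables have positive densities on Euclidean spaces. Suppose the law of $(s,a)$ differs between the labels and the law of $z$ differs between the hospitals. Let $f$ be bounded, continuous and injective, and let the noise be irreducible. Then $\Gamma(t)>0$ for almost every $t$.*

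*Proof.* The standing assumptions hold because $f$ is injective and bounded. It remains to exclude the two families.

In (R), $\mu_{01}$ is an affine combination of $\mu_{00}$ and $\mu_{10}$. Applying the $z$-component of $f^{-1}$ shows that $z$ has the same law in both hospitals, a contradiction.

In (H), boundedness forces $C=0$, so $\mu_{00}$ is supported on a line. Then $f$ maps a Euclidean space of dimension at least two continuously and injectively into a line, which is impossible. ∎

The bound holds for all scores at once, so neither more data nor a larger network can close the gap.

## IV. Examples

### A. Results

**How sharing fails.** Let $u=(s,z)\in\mathbb R^2$ with $s\sim\mathcal N(y,1)$ and $z\sim\mathcal N(0,1+d)$. The clean features are perfectly disentangled. Yet $L_d$ is a strictly increasing function of

$$x_1-\frac{(\Sigma_t)_{12}}{1+d+(\Sigma_t)_{22}}\,x_2 .$$

The optimal score uses the irrelevant coordinate to estimate the noise in the relevant one. The weight depends on the hospital whenever $(\Sigma_t)_{12}\ne0$.

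**When the shared score also maximizes the AUC.** In (R), write $\mu_{y1}=(1-b_y)\mu_{00}+b_y\mu_{10}$. Then

$$L_1=\frac{1-b_1+b_1L_0}{1-b_0+b_0L_0},\tag{2}$$

so $L_0$ is AUC-optimal in both hospitals when $b_1>b_0$.

In (H), put $T=\delta^\top(C+\Sigma_t)^{-1}(x-m_d)$ and $q=\delta^\top(C+\Sigma_t)^{-1}\delta$. Then

$$L_d=\frac{\mathbb E\exp(S_{1d}T-qS_{1d}^2/2)}{\mathbb E\exp(S_{0d}T-qS_{0d}^2/2)}.\tag{3}$$

Suppose that, in each hospital, the law of $S_{1d}$ has a nondecreasing density with respect to that of $S_{0d}$. The $T$-derivative of (3) is then a covariance of two nondecreasing functions, hence nonnegative. So the linear score is AUC-optimal in both hospitals.

### B. Ablation Study

Suppose that, in some linear coordinates, the noise splits into two independent blocks. Take $f=(f_1(s,a),f_2(z))$ along these blocks, with $f_1,f_2$ bounded, continuous and injective. Then $L_0=L_1$. By the proof of Corollary 3.4, this model lies in neither family. The construction shows that three restrictions are needed.

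**The number of sources.** Two covariance matrices with positive definite sum can be diagonalized by one change of coordinates. The classification therefore fails for every choice of one or two sources.

**The shape of the window.** On a centrally symmetric window, stationary covariances commute with the reflection [14]. The even and odd parts of the noise are then independent. Thus the condition in Proposition 3.2(2) is also necessary.

**The exceptional strengths.** Any single $\Sigma_t$ can be diagonalized. Hence "almost every $t$" cannot be replaced by "every $t$".

## V. Conclusion

Under three generic Gaussian noise sources, two hospitals share an optimal score over a range of strengths only if they differ by relabeling or follow a Hotelling model. Disentangling the clean features therefore does not make a shared classifier optimal. This is compatible with the identifiability theorem and the experiments of [1], since a positive gap may be small.

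We have not estimated the size of the gap. We have also not treated signal-dependent noise, or classified the case of exactly stationary noise on a symmetric window.

## Appendix A. Formal Statement and Proof of Theorem 3.1

**Theorem A.1.** *Under the standing assumptions, let $\Pi$ be irreducible over $\mathbb C$. The following are equivalent:*

- *(a) A shared score exists for a set of $t$ that is not Lebesgue-null.*
- *(b) A shared score exists for every $t\in(0,\infty)^k$.*
- *(c) The laws $\mu_{yd}$ belong to (R) or (H).*

*Moreover, fix a prevalence in $(0,1)$ for each hospital. If the two posteriors $p(y\mid x,d)$ agree for a non-null set of $t$, then $\mu_{y0}=\mu_{y1}$ for both $y$.*

Equations (2) and (3) give (c)⇒(b), and (b)⇒(a) is immediate. The rest needs two lemmas.

The statement is invariant under linear changes of image coordinates, so assume $\Sigma_e=I$ for $e=(1,\dots,1)$. Put

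$$\mathcal T=\{t\in\mathbb R^k:\Sigma_t\succ0\},\qquad \mathcal Q=\overline{\{\Sigma_t^{-1}:t\in\mathcal T\}}.$$

The set $\mathcal T$ is open and convex. The set $\mathcal Q$ is a closed cone of positive semidefinite matrices containing $0$ and $I$. The dot product is extended bilinearly to $\mathbb C^N$.

**Lemma A.2.** *There are an open ball $B\subset\mathbb R^k$ and real-analytic maps $\lambda:B\to\mathbb R$ and $v:B\to S^{N-1}$ with the following properties, where $\bar t=t-\lambda(t)e$.*

1. *For $\varepsilon>0$ we have $\bar t+\varepsilon e\in\mathcal T$ and $\Sigma_{\bar t+\varepsilon e}^{-1}=\varepsilon^{-1}vv^\top+Z_\varepsilon$, where $Z_\varepsilon$ has a limit $Z_0$ as $\varepsilon\downarrow0$. In particular, $vv^\top\in\mathcal Q$.*
2. *$\Pi(\bar t)=0$. If a polynomial $G$ is not divisible by $\Pi$, then $G(\bar t)\ne0$ on a dense subset of $B$.*
3. *If $b\in\mathbb C^N\setminus\{0\}$, then $b\cdot v\ne0$ on a dense open subset of $B$. In particular, $\mathcal V:=v(B)$ spans $\mathbb R^N$.*

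*Proof.* Take $e$ as a coordinate direction. In that variable $\Pi$ is monic and irreducible, so its discriminant is not identically zero. Hence some real $\Sigma_t$ has simple spectrum. On a small ball $B$ around that point, let $\lambda$ be the least eigenvalue and $v$ an analytic unit eigenvector. Part 1 and $\Pi(\bar t)=0$ follow from $\Sigma_{\bar t+\varepsilon e}=\Sigma_t-\lambda I+\varepsilon I$.

As $t$ ranges over an open subset of $B$, the points $\bar t$ fill a real manifold of dimension $k-1$. The common real zeros of two coprime polynomials have dimension at most $k-2$. This proves part 2.

For part 3, by analyticity it suffices to exclude that $b\cdot v$ vanishes on all of $B$. We may take $b$ real. Since $\operatorname{adj}\Sigma_{\bar t}$ is a multiple of $vv^\top$, part 2 would imply that $\Pi$ divides $b^\top(\operatorname{adj}\Sigma_t)b$. This polynomial has degree $N-1$ and equals $|b|^2$ at $e$, a contradiction. ∎

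**Lemma A.3.** *Fix a function $F$ on $\mathcal V$, not identically zero, and an integer $m\ge1$. Up to scalars, only finitely many $b\in\mathbb R^N$ admit a factorization $F(v)=(b\cdot v)G(v)$ on $\mathcal V$ with $G$ a polynomial of degree at most $m$.*

*Proof.* The Zariski closure of $\mathcal V$ in $\mathbb C^N$ is irreducible, because analytic functions on $B$ form an integral domain. On the normalization of its projective closure, choose an effective divisor $D$ bounding the poles of all polynomials of degree at most $m$. A factorization gives

$$-D\le\operatorname{div}(b\cdot v)\le\operatorname{div}F+D .$$

Only finitely many divisors lie in this range. On a normal projective variety, a rational function is determined up to a scalar by its divisor. Finally, $b\cdot v$ determines $b$ by Lemma A.2(3). ∎

*Proof of Theorem A.1.* Assume (a).

**Step 1: An analytic identity.** Define

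$$M_{yd}(\theta,Q)=\int e^{\theta\cdot u-u^\top Qu/2}\,d\mu_{yd}(u),\qquad R_d=M_{1d}/M_{0d}.$$

Then $L_d(x)=R_d(Qx,Q)$ for $Q=\Sigma_t^{-1}$. All gradients below are taken in $\theta$. A shared score forces

$$\nabla R_0\wedge\nabla R_1=0\quad\text{on }\mathbb R^N.\tag{4}$$

Otherwise $(L_0,L_1)$ would be injective on some two-dimensional disc, and $\psi$ would be a continuous injection of that disc into $\mathbb R$.

For fixed $\theta$, the left side of (4) is real-analytic in $t\in\mathcal T$ and vanishes on a non-null set. So (4) holds throughout $\mathcal T$, and by dominated convergence it holds for every $Q\in\mathcal Q$.

**Step 2: Two evolution equations.** Fix $Q\in\mathcal Q$ and evaluate all functions at $(\theta,\tau Q)$ with $\tau\ge0$. The moment assumption makes them smooth up to $\tau=0$. At $\tau=0$ they are analytic on $\mathbb R^N$ and independent of $Q$. Set

$$K=\log M_{00},\qquad r=M_{10}/M_{00},\qquad g=M_{01}/M_{00}.$$

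At $\tau=0$ neither $R_d$ is constant, because $\mu_{0d}\ne\mu_{1d}$. Choose a point where both gradients are nonzero. Let $O$ be a small box around it, in coordinates whose first member is $r(\cdot,0)$. The level sets of $r(\cdot,0)$ in $O$ are connected. To *shrink* $O$ will mean to pass to a smaller such box.

On $O$ and for small $\tau$, (4) gives $R_1=\varphi(r,\tau)$ with $\varphi$ smooth and $\varphi'\ne0$. Primes denote derivatives in the first argument. Introduce

$$\langle F,G\rangle=\nabla F^\top Q\nabla G,\qquad \mathcal LF=F_\tau+\tfrac12\operatorname{tr}(Q\nabla^2F)+\langle K,F\rangle .$$

Each $M_{yd}$ satisfies $M_\tau+\frac12\operatorname{tr}(Q\nabla^2M)=0$. Therefore

$$\mathcal Lr=\mathcal Lg=\mathcal L(g\varphi)=0 .$$

The product rule $\mathcal L(FG)=F\mathcal LG+G\mathcal LF+\langle F,G\rangle$ gives, for any $\chi(r,\tau)$,

$$\mathcal L(g\chi)=g\big(\chi_\tau+\tfrac12\chi''\langle r,r\rangle\big)+\chi'\langle g,r\rangle .$$

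Now put $\chi=|\varphi'|^{1/2}$ and $H=\log(g\chi)$. Applying the last formula first to $\varphi$ and then to $\chi$, we obtain

$$\langle H,r\rangle=-\varphi_\tau/\varphi',\tag{5}$$

$$\mathcal LH+\tfrac12\langle H,H\rangle=A+W\langle r,r\rangle,\tag{6}$$

where

$$A=\frac{\chi_\tau-\chi'\varphi_\tau/\varphi'}{\chi},\qquad W=-\frac{\chi}{2}\Big(\frac1\chi\Big)''$$

are functions of $(r,\tau)$.

We may replace $r$ by any reparametrization $\rho=\rho(r)$ with $\rho'\ne0$. Regarding $A$ as a function of $(\rho,\tau)$, the equations become

$$\langle H,\rho\rangle=E(\rho,\tau),\tag{7}$$

$$\mathcal LH+\tfrac12\langle H,H\rangle=A(\rho,\tau)+\eta(\rho,\tau)\langle\rho,\rho\rangle,\tag{8}$$

$$\mathcal L\rho=c(\rho)\langle\rho,\rho\rangle,\tag{9}$$

for suitable $E$ and $c$, with $\eta=W/\rho'^2$.

At $\tau=0$, the functions $H$ and $W$ are analytic and independent of $Q$. Suppose first that $H$ is constant and $W$ vanishes identically there. Then $g=\mathrm{const}/\chi$ is affine in $r$. Also $g^2\varphi'$ is constant, so $(g\varphi)''=(g^2\varphi')'/g=0$. Hence $M_{01}$ and $M_{11}$ are linear combinations of $M_{00}$ and $M_{10}$, on $O$ and therefore on $\mathbb R^N$. Evaluating at $\theta=0$ shows that the coefficients sum to one. This is family (R).

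Otherwise, after shrinking $O$, one of two cases holds at $\tau=0$.

- *Case I:* $\nabla H$ vanishes nowhere on $O$.
- *Case II:* $H$ is constant and $W$ vanishes nowhere on $O$.

In Case II, (5) gives $\varphi_\tau(\cdot,0)=0$, and hence $\chi_\tau(\cdot,0)=0$. So in that case

$$E(\cdot,0)=A(\cdot,0)=0,\qquad H_\tau=\eta\langle\rho,\rho\rangle\quad\text{at }\tau=0.\tag{10}$$

We show that both cases lead to (H). From now on, all expressions are evaluated at $\tau=0$ after differentiation. A subscript $v$ or $w$ denotes a directional derivative.

**Step 3: The level sets of $r$ are parallel hyperplanes.** We first claim that, after shrinking $O$, the direction of $\nabla r$ is constant on each level set.

In Case I, take $Q=vv^\top$ in (5). The function $v\mapsto(v\cdot\nabla r)(v\cdot\nabla H)$ on $\mathcal V$ is the same at all points of a level set. It is nonzero by Lemma A.2(3). Lemma A.3 leaves finitely many directions for $\nabla r$ on that level set, and connectedness leaves one.

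In Case II, choose $\rho$ so that $\eta(\cdot,0)=\pm1$. Differentiating (7) in $\tau$ and using (10) gives $\langle H_\tau,\rho\rangle=E_\tau(\rho,0)$. Thus, for every $Q\in\mathcal Q$, the infinity Laplacian

$$I_Q(\rho):=\nabla\rho^\top Q\,\nabla^2\rho\,Q\nabla\rho$$

is constant on level sets. For $Q=vv^\top$ it equals $(v\cdot\nabla\rho)^2\rho_{vv}$. If $\rho_{vv}\ne0$ at some point of $O$ for some $v\in\mathcal V$, shrink $O$ around that point and apply Lemma A.3 as before.

It remains to treat the situation where $\rho_{vv}=0$ on $O$ for all $v\in\mathcal V$. Since $\mathcal V$ contains a basis, $\rho$ is then a polynomial. The claim holds if $\rho$ is affine. Suppose instead that its top homogeneous part $P$ has degree $n\ge2$. Comparing top degrees gives

$$P_{vv}=0\quad(v\in\mathcal V),\qquad \nabla P\wedge\nabla I_Q(P)=0\quad(Q\in\mathcal Q).$$

Let $\theta^*$ maximize $|P|$ on the unit sphere. Then $\nabla P(\theta^*)=nP(\theta^*)\theta^*$, so

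$$I_I(P)(\theta^*)=n^3(n-1)P(\theta^*)^3\ne0 .$$

It follows that $\Pi(t)^2I_{\Sigma_t^{-1}}(P)(\theta^*)$ is a nonzero polynomial in $t$ of degree $2N-2$. It therefore equals $\Pi^jG$ with $j\le1$ and $\Pi\nmid G$.

Put $Q_\varepsilon=\Sigma_{\bar t+\varepsilon e}^{-1}$. By Lemma A.2(2), for a dense set of $t\in B$ the quantity $I_{Q_\varepsilon}(P)(\theta^*)$ is unbounded as $\varepsilon\downarrow0$. On the other hand, Lemma A.2(1) and $P_{vv}=0$ give

$$I_{Q_\varepsilon}(P)=\varepsilon^{-1}F+O(1),\qquad F=2P_v\;v^\top\nabla^2P\,Z_0\nabla P .$$

For these $t$, therefore, $F$ is a nonzero form of degree $3n-4$ with $\nabla P\wedge\nabla F=0$. Euler's identity gives $nP\nabla F=(3n-4)F\nabla P$, so $F^n$ is a constant multiple of $P^{3n-4}$. In particular, $P_v$ divides a power of $P$.

Up to scalars, only finitely many forms $F_1,\dots,F_l$ of degree $n-1$ divide a power of $P$. So, for a dense set of $t$, the vector $v(t)$ lies in the union of the subspaces $\{w:P_w\in\mathbb RF_i\}$. By Lemma A.2(3), one of these subspaces is $\mathbb R^N$. All partial derivatives of $P$ are then proportional, so $P$ is a nonzero multiple of $(b\cdot\theta)^n$ for some $b\ne0$. Now $P_{vv}=0$ contradicts Lemma A.2(3). This proves the claim.

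Each level set of $r$ in $O$ is thus an open piece of a hyperplane. By analyticity, $r$ is constant on the whole hyperplane. Hyperplanes carrying different values are disjoint, hence parallel. Let $\delta$ be their normal and put $\xi=\delta\cdot\theta$. Then $R_0$ and $R_1$ are functions of $\xi$, on $O$ and hence on $\mathbb R^N$.

Next, $\nabla H$ is constant on the level sets in $O$. This is trivial in Case II. In Case I it follows from Lemma A.2(3), because $(v\cdot\delta)(v\cdot\nabla H)$ is constant there. For $w\perp\delta$, the function $H_w=(\log g)_w$ therefore has zero gradient on $O$. By analyticity, there is a vector $h$ such that

$$\log g=h\cdot\theta+(\text{a function of }\xi)\quad\text{on }\mathbb R^N.\tag{11}$$

**Step 4: A linear equation for the background.** Choose $\rho$ so that $\rho=\xi$ at $\tau=0$. Take $Q=vv^\top$ with $v\in\mathcal V$, and put $\alpha=v\cdot\delta$. Write $F\sim G$ if $F-G$ is a function of $\xi$ on $O$. This relation is preserved by $\partial_v$. Equation (9) gives

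$$\rho_\tau\sim-\alpha K_v .$$

We claim that there is an analytic function $\gamma(\xi)$ such that, for every $w\perp\delta$, the function $J=K_w$ satisfies

$$J_{vvv}+(v\cdot\delta)\,\gamma(\xi)\,J_{vv}=0\quad\text{on }O,\text{ for all }v\in\mathcal V.\tag{12}$$

*Case I.* Write $H_v=\beta(\xi)$. Then $E(\xi,0)=\alpha\beta$, and (8) gives $H_\tau\sim-\beta K_v$. Differentiating (7) in $\tau$ gives

$$\alpha H_{\tau v}+\beta\rho_{\tau v}\sim\alpha\beta'\rho_\tau .$$

The left side is $\sim-\alpha^2\beta'K_v-2\alpha\beta K_{vv}$, and the right side is $\sim-\alpha^2\beta'K_v$. Hence $\alpha\beta K_{vv}\sim0$. Applying $\partial_w$ gives $(v\cdot\delta)(v\cdot\nabla H)J_{vv}=0$. By Lemma A.2(3) and continuity, $J_{vv}=0$. So (12) holds with $\gamma=0$.

*Case II.* Write $\eta=\eta(\xi,0)$, which is nowhere zero and independent of $v$. Equation (10) and the first $\tau$-derivative of (7) give

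$$H_\tau=\alpha^2\eta,\qquad E_\tau=\alpha^4\eta'.$$

Differentiate (8) in $\tau$, using $H_v=0$ and $A(\cdot,0)=0$:

$$H_{\tau\tau}+K_vH_{\tau v}\sim\alpha^2\eta'\rho_\tau+2\alpha\eta\rho_{\tau v}.$$

Therefore

$$H_{\tau\tau}\sim-2\alpha^3\eta'K_v-2\alpha^2\eta K_{vv}.$$

Now differentiate (7) twice in $\tau$, using $H_v=0$ and $E(\cdot,0)=0$:

$$\alpha H_{\tau\tau v}+2H_{\tau v}\rho_{\tau v}\sim2E_\tau'\rho_\tau .$$

The left side is $\sim-2\alpha^5\eta''K_v-6\alpha^4\eta'K_{vv}-2\alpha^3\eta K_{vvv}$, and the right side is $\sim-2\alpha^5\eta''K_v$. Hence

$$\alpha^3(\eta K_{vvv}+3\alpha\eta'K_{vv})\sim0 .$$

Since $\alpha\ne0$ on a dense subset of $B$, applying $\partial_w$ gives (12) with $\gamma=3\eta'/\eta$.

**Step 5: The background is Gaussian.** Let $\mathcal S$ be the space of complex-valued analytic solutions of (12) on $O$. Use a basis chosen from $\mathcal V$. Every derivative of order above $2N$ contains a pure third derivative, so (12) expresses it through derivatives of lower order. Hence $\mathcal S$ is finite-dimensional.

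The commuting operators $\partial_w$, $w\perp\delta$, preserve $\mathcal S$. A joint eigenfunction has the form $e^{\omega\cdot\theta}Y(\xi)$, with $\omega\in\mathbb C^N$ and $\omega\cdot\delta=0$. For $\alpha\ne0$, substitution in (12) gives

$$(\kappa+\partial_\xi)^3Y+\gamma\,(\kappa+\partial_\xi)^2Y=0,\qquad \kappa=\frac{\omega\cdot v}{\delta\cdot v}.$$

At a point where $Y\ne0$, this is a cubic equation for $\kappa$ whose coefficients do not depend on $v$. So $\kappa$ is constant on an open subset of $B$. Lemma A.2(3) gives $\omega=\kappa\delta$, whence $\omega=0$.

Thus every $\partial_w$ is nilpotent on $\mathcal S$. By analyticity, $K$ is a polynomial on every line in $\mathbb R^N$ perpendicular to $\delta$.

As in the classical proof of the Darmois–Skitovich theorem [15], we now use Marcinkiewicz's theorem [12]: *if the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.* The function $b\mapsto K(\theta+bw)-K(\theta)$ is the cumulant generating function of $w\cdot u$ under an exponential tilt of $\mu_{00}$. It therefore has degree at most two. With $\zeta_0=\delta/|\delta|^2$, we obtain

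$$K(\xi\zeta_0+w)=k(\xi)+\ell_\xi(w)+q_\xi(w)\qquad(w\perp\delta),$$

where $\ell_\xi$ is linear and $q_\xi$ is a quadratic form.

The function $K$ is convex. So, for fixed $w$, is

$$(\xi,b)\mapsto\lim_{T\to\infty}T^{-2}K(\xi\zeta_0+Tbw)=b^2q_\xi(w).$$

A finite convex function on $\mathbb R^2$ that is constant on one line is constant on every parallel line. Since this function vanishes on $b=0$, the form $q_\xi$ does not depend on $\xi$. Convexity then gives $k''(\xi)+\partial_\xi^2\ell_\xi(w)\ge0$ for all $w$, so $\ell_\xi$ is affine in $\xi$.

Combining this with Step 3, and in particular with (11), we find

$$\log M_{yd}(\theta,0)=\tfrac12\theta^\top C_0\theta+b_d\cdot\theta+k_{yd}(\delta\cdot\theta).$$

After absorbing a multiple of $\xi^2$ into $k_{yd}$, we may take $C_0$ to be the covariance of $\mu_{00}$. Let $\zeta$ minimize $\zeta^\top C_0\zeta$ subject to $\zeta\cdot\delta=1$. Then $\zeta^\top C_0w=0$ for $w\perp\delta$, so

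$$\log M_{yd}(\xi\zeta+w,0)=\tilde k_{yd}(\xi)+\tfrac12w^\top C_0w+b_d\cdot w\qquad(w\perp\delta).$$

The linear functionals of $u-(\zeta\cdot u)\delta$ are exactly the $w\cdot u$ with $w\perp\delta$. Hence $S=\zeta\cdot u$ is independent of $u-S\delta$. The latter is Gaussian, its mean depends only on $d$, and its covariance depends on neither $y$ nor $d$. This is family (H), and (a)⇒(c) is proved.

**Step 6: Equal posteriors.** Equal posteriors mean $L_1=c_0L_0$, where $c_0>0$ is fixed by the prevalences. As in Step 1, $R_1=c_0R_0$ for all $Q\in\mathcal Q$. Evaluation at $\theta=0$, $Q=0$ gives $c_0=1$.

Thus $\varphi(r,\tau)=r$, and (5) gives $g_vr_v=0$ on $O$ for all $v\in\mathcal V$. By Lemma A.2(3), $g$ is constant, so $g=1$. Hence $\mu_{01}=\mu_{00}$, and $R_1=R_0$ gives $\mu_{11}=\mu_{10}$. ∎

## Appendix B. Proof of Proposition 3.2

**Part 1.** Put $l_j=t_1+\sigma_jt_2$. Then

$$\Pi(t)=\prod_jl_j+t_3\sum_j\prod_{i\ne j}l_i .$$

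This is linear in $t_3$ with coprime coefficients, so it is irreducible. Reducible forms of a given degree form a Zariski-closed set. Therefore almost every triple is irreducible.

**Part 2.** Write $C_\Omega=(c(i-j))_{i,j\in\Omega}$ and $D_\Omega=\det C_\Omega$, with the values $c(m)=c(-m)$ as variables. Stationary covariances form a convex set with nonempty interior in these variables. By Bertini's theorem [13], the restriction of an irreducible form to a generic three-dimensional subspace is irreducible. It therefore suffices to prove that $D_\Omega$ is irreducible.

Order $\mathbb Z^2$ lexicographically, and let $i_0=\min\Omega$ and $j_0=\max\Omega$. We claim that, for any finite window and almost every real $c$, no eigenvector of $C_\Omega$ vanishes at $i_0$ or at $j_0$. This implies that the spectrum is simple.

We argue by induction on $|\Omega|$, the case of one pixel being trivial. Suppose an eigenvector $v$ has $v_{i_0}=0$. Let $j$ be the last point of its support, and let $\Omega'=\{i\in\Omega:i_0<i\le j\}$. Then $v|_{\Omega'}$ is an eigenvector of $C_{\Omega'}$. By induction, for almost every $c$ there are finitely many such vectors up to scale.

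The variable $c(j-i_0)$ does not occur in $C_{\Omega'}$. The equation in row $i_0$,

$$\sum_{i\in\Omega'}c(i-i_0)v_i=0,\qquad v_j\ne0,$$

thus leaves only finitely many values for that variable. By Fubini's theorem, this happens on a null set. The argument for $j_0$ is symmetric, and the claim follows.

Each $D_\Omega$ is monic in $c(0)$, so the claim shows that it is squarefree.

Now let $\Omega$ have no centre of symmetry, so that $N\ge3$. The variable $X=c(j_0-i_0)$ occurs only in the two corner entries. For almost every $c$, each eigenvalue has $X$-derivative $2v_{i_0}v_{j_0}\ne0$, where $v$ is its unit eigenvector. Every nonconstant factor of $D_\Omega$ has roots in $c(0)$, and these roots move with $X$. So every such factor involves $X$.

The polynomial $D_\Omega$ is quadratic in $X$. If it were reducible, its discriminant in $X$ would therefore be a square. By the Desnanot–Jacobi identity, this discriminant is

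$$4\,D_{\Omega\setminus\{i_0\}}\,D_{\Omega\setminus\{j_0\}} .$$

Both determinants are squarefree and monic in $c(0)$, so they would be equal. In each, the coefficient of $c(0)^{N-3}$ is $-\sum_{i<j}c(j-i)^2$, summed over the corresponding window. Put $\Omega''=\Omega\setminus\{i_0,j_0\}$ and cancel the pairs inside $\Omega''$. This leaves

$$\{j_0-i:i\in\Omega''\}=\{i-i_0:i\in\Omega''\}.$$

Hence $\Omega=i_0+j_0-\Omega$, contrary to the assumption. ∎

## References

[1] C. Wang, J. Li, X. Sun, F. Zhang, Y. Yu, and Y. Wang. Domain invariant model with graph convolutional network for mammogram classification. arXiv:2204.09954, 2022.

[2] I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

[3] X. Sun, B. Wu, C. Liu, X. Zheng, W. Chen, T. Qin, and T.-Y. Liu. Latent causal invariant model. arXiv:2011.02203, 2020.

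[4] V. Ravaglia *et al.* Noise analysis of full field digital mammography systems. *Proc. SPIE* 7258, 72581B, 2009.

[5] C. Scott. A generalized Neyman–Pearson criterion for optimal domain adaptation. *ALT*, 2019.

[6] A. Menon, B. van Rooyen, C. S. Ong, and R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[7] F. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.

[8] D. Tasche. Class prior estimation under covariate shift: No problem? arXiv:2206.02449, 2022.

[9] H. Barrett and K. Myers. *Foundations of Image Science*. Wiley, 2004.

[10] B. Hamzi and H. Owhadi. Stochastic kernel mode decomposition: Information, uncertainty, and conditional regime inference. arXiv:2611.16874, 2026.

[11] A. Bradley, P. Nakkiran, D. Berthelot, J. Thornton, and J. Susskind. Mechanisms of projective composition of diffusion models. *ICML*, 2025.

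[12] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44:612–618, 1939.

[13] J.-P. Jouanolou. *Théorèmes de Bertini et applications*. Birkhäuser, 1983.

[14] A. Cantoni and P. Butler. Eigenvalues and eigenvectors of symmetric centrosymmetric matrices. *Linear Algebra Appl.* 13:275–288, 1976.

[15] A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
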